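\documentclass[aps,prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Fractal delocalization without hopping disorder and its robustness to constraints in long-range models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ sites with independent random energies, coupled by a deterministic or correlated hopping matrix $J$ of unrestricted norm.
For every $J$, the effective rank $K=\Tr[J^2/(1+J^2)]$ bounds from above the number of sites occupied by a typical eigenstate.
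Our main result is a converse that uses no randomness in the hopping.
We assume a regular positive density of site energies, such as the Gaussian one, and that a finite fraction of the spectrum of $J$ stays bounded on each side of zero.
If $K=N^{D}$ with $0<D\le1$, and the entries of the inverted matrix $(J-\zeta)^{-1}$ are evenly spread, then with high probability every bulk eigenstate has information dimension $D$.
Moreover, the spectrum of fractal dimensions is $f(\alpha)=(\alpha+D)/2$ for $D\le\alpha\le2-D$.
Almost all bulk states keep this dimension after the inclusion of $N^{D-\kappa}$ arbitrary constraints of any strength, for any $\kappa>0$, and the exponent $D$ here is optimal.
As applications we prove the predicted fractal phase of the translation-invariant Rosenzweig--Porter model and find a fractal phase in the Anderson model on Paley graphs.
\end{abstract}
\maketitle

\section{Introduction}

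Constraints can prevent a quantum system from exploring its Hilbert space, and one would like to know how many of them a delocalized phase tolerates.
Nosov and Khaymovich~\cite{NK} proposed to study this question in long-range random matrix models, where a constraint is a correlation between hopping terms.

Two extreme cases are well understood.
In the Rosenzweig--Porter (RP) ensemble~\cite{RP} the hopping terms are independent and have size $N^{-\gamma/2}$. For $1<\gamma<2$ its eigenstates occupy $N^{2-\gamma}$ sites~\cite{KKCA}.
In the Yuzbashyan--Shastry (YS) model all hopping terms are equal, and typical states are localized at every $\gamma$~\cite{YS,ASW}.
According to Ref.~\cite{NK}, the sum of these two hopping matrices has the transitions of the RP model. Thus one constraint is harmless, however strong it is.

Between the extremes there are several predictions, based on resonance counting, the golden rule and numerics.
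The translation-invariant (TI) version of the RP model has only $O(N)$ random parameters, and is expected to have fractal phases in both coordinate and momentum space~\cite{NKK}.
Fractal states are also expected when a growing number of hopping eigenvalues are large~\cite{KK,MGK}.
A recurring tool in these works is the matrix inversion trick of Ref.~\cite{NKK}, which replaces the hopping matrix by its resolvent.

The proofs of fractal phases in this family rely on a Wigner matrix inside the Hamiltonian.
The RP model was treated by von Soosten and Warzel~\cite{vSW} and by Benigni~\cite{Ben}. Recently Cipolloni, Erd\H os and Henheik~\cite{CEH} covered the sum of a Wigner matrix and an essentially arbitrary deterministic matrix, which includes the RP--YS mixture.
Ergodic delocalization is also known for hopping matrices rotated by a Haar unitary~\cite{BES}.
All these models have of order $N^2$ random parameters.
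For Fourier and Hadamard eigenbases, free probability gives the global density of states~\cite{TCSV,AF}, but this does not determine the size of eigenstates.

In this paper we show that the diagonal disorder alone is enough.
For a fixed hopping matrix we bound the support of eigenstates from both sides, under the assumptions of Sec.~\ref{sec:models}. The two bounds are read off from the Hilbert--Schmidt norm and from the largest entry of the inverted matrix, with its scalar part removed.
They coincide when the entries are evenly spread.
In this class of models, correlations affect the fractal dimension through a single number, the effective rank.
We also find how many additional constraints the fractal phase survives.

The usual proof of delocalization controls the Green function down to the level spacing. We work instead just below the much larger miniband width, and control the Green function on \emph{all} sparse vectors at once.
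This is done with an inequality from compressed sensing~\cite{RV}.
Matrix concentration inequalities have been applied to diagonal disorder before, in the different setting of the weakly disordered lattice Anderson model~\cite{BDH}.

Section~\ref{sec:models} defines the models and Sec.~\ref{sec:results} states the results.
In Sec.~\ref{sec:inv} we invert both the hopping and the disorder and formulate two estimates for the resulting effective hopping.
Section~\ref{sec:eig} derives the eigenstate statistics from them.
The Appendices contain the remaining proofs.

\section{Models}\label{sec:models}

We consider the $N\times N$ Hamiltonian
\be
H=V+J,\qquad V=\operatorname{diag}(\ep_1,\dots,\ep_N),
\ee
with eigenvalues $E_m$ and normalized eigenvectors $\psi_m$.
The energies $\ep_x$ are independent and have a common $N$-independent density $\rho$.
The Hermitian matrix $J=J_N$ is deterministic. Random hopping independent of $V$ is covered by conditioning.
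In terms of the eigenvalues $j_p$ of $J$ we define the \emph{effective rank} and the corresponding energy scale,
\be
K=\Tr\frac{J^2}{1+J^2}=\sum_p\frac{j_p^2}{1+j_p^2},\qquad \Gamma=\frac KN .
\ee
For $\zeta$ in the upper half-plane $\mathbb C_+$ put
\be
M(\zeta)=(J-\zeta)^{-1},\qquad g_J(\zeta)=\frac1N\Tr M(\zeta),\qquad g_\rho(\zeta)=\E\frac1{\ep_x-\zeta}.
\ee

Below $c,C$ are positive constants independent of $N$, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants.
The delocalization results use three assumptions.
\begin{itemize}
\item[(A1)] The density $\rho$ is Lipschitz and strictly positive, and all its moments are finite.
\item[(A2)] Each of the intervals $[-C,0]$ and $[0,C]$ contains at least $cN$ eigenvalues of $J$.
\item[(A3)] There is a number $n=n_N$, with $N^c\le n\le K$, such that uniformly on compact subsets of $\mathbb C_+$
\be\label{eq:A3}
\max_{x,y}\big|M_{xy}(\zeta)-g_J(\zeta)\delta_{xy}\big|\le N^{o(1)}\lambda,\qquad \lambda=\frac{\Gamma}{\sqrt n}.
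\ee
\end{itemize}
Assumption (A2) fixes the origin of energy and excludes hopping that overwhelms the disorder. It does not bound $\|J\|$.
We call the hopping \emph{flat} if (A3) holds with $n=K$.
Then $\lambda=\sqrt K/N$ is of the order of the root mean square entry of $M-g_J$, so flatness says that no entry is much larger than the average one.

To define the bulk of the spectrum, let $h_J(\zeta)=-1/g_J(\zeta)-\zeta$, and define $h_\rho$, or $h_\nu$ for any law $\nu$, in the same way.
For $z=E+i\eta\in\mathbb C_+$ the self-consistent equations
\be\label{eq:sc}
\zeta=z+h_\rho(\omega),\qquad \omega=z+h_J(\zeta)
\ee
have a unique solution $\omega(z),\zeta(z)\in\mathbb C_+$, which is analytic in $z$~\cite{BB}.
These are the subordination equations of free probability, known in physics as the coherent potential approximation~\cite{Soven}.
A fixed compact interval $I$ of positive length is a \emph{bulk interval} if $\omega(E+i\eta)$ is bounded uniformly in $E\in I$, $0<\eta\le1$ and large $N$.
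If $K=o(N)$, every such $I$ is a bulk interval (Appendix~\ref{app:ex}).

\section{Intuitive guess and main results}\label{sec:results}

The golden rule suggests that a level is broadened by $N^{-1}\Tr J^2$, so that an eigenstate occupies $\Tr J^2$ sites.
This fails for the YS model, where the trace comes from a single large eigenvalue.
A large eigenvalue only forces the wave function to be nearly orthogonal to one vector. It should therefore count as one unit, which leads to $K$.
The number $n$ has a similar meaning. A row of $M-g_J$ has squared norm of order $\Gamma$, so by Eq.~\eqref{eq:A3} it involves at least about $n/\Gamma$ sites, and a fraction $\Gamma$ of these are resonant.
One thus expects a support of between $n$ and $K$ sites.

The upper bound needs no assumption on the hopping.

\begin{theorem}\label{th:up}
Let $\rho$ be bounded and let $I$ be a bounded interval. There is $C=C(\rho,I)$ such that, for every $N$, every Hermitian $J$ and every $S>0$,
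\be\label{eq:up}
\frac1N\,\E\sum_{E_m\in I}\sum_x|\psi_m(x)|^2\,\one\Big\{|\psi_m(x)|^2\le\frac1{1+S}\Big\}\le C\Big(\sqrt{\frac KS}+\frac KN\Big).
\ee
\end{theorem}

For bounded $K$, a typical state in $I$ therefore has most of its weight on a bounded number of sites. For $K\to0$ it sits on one site.
The next theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Assume (A1)--(A3) and let $I$ be a bulk interval. For all $\kappa,A>0$ there is $\delta>0$ such that, for large $N$, the following holds with probability at least $1-N^{-A}$.

(a) Every normalized eigenvector $\psi$ of $H$ with energy in $I$ satisfies
\be\label{eq:main}
\sum_x|\psi(x)|^2\,\one\Big\{|\psi(x)|^2\notin\Big[\frac{N^{-\kappa}}K,\frac{N^{\kappa}}n\Big]\Big\}\le N^{-\delta}.
\ee

(b) Let $J'$ be any Hermitian matrix of rank at most $KN^{-\kappa}$. It may have any norm and may depend on $V$. In any orthonormal eigenbasis of $H+J'$, at least $cN$ vectors have energy in $I$, and all but $N^{1-\delta}$ of them satisfy Eq.~\eqref{eq:main}.
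\end{theorem}

For flat hopping with $K=N^{D+o(1)}$ the two ends of the interval in Eq.~\eqref{eq:main} meet.
Every bulk eigenstate then has information dimension $D$:
\be
-\sum_x|\psi(x)|^2\ln|\psi(x)|^2=(D+o(1))\ln N .
\ee
In this case we also find the spectrum of fractal dimensions.

\begin{theorem}\label{th:f}
Assume (A1) and (A2), let the hopping be flat with $K=N^{D+o(1)}$, $0<D\le1$, and let $I$ be a bulk interval.
Fix $\alpha\in[D,2-D]$ and $\kappa,A>0$.
For large $N$, with probability at least $1-N^{-A}$, the number of pairs $(m,x)$ with $E_m\in I$ and $N^{-\alpha-\kappa}\le|\psi_m(x)|^2\le N^{-\alpha+\kappa}$ lies between $N^{1+f(\alpha)-2\kappa}$ and $N^{1+f(\alpha)+2\kappa}$, where
\be\label{eq:f}
f(\alpha)=\frac{\alpha+D}2 .
\ee
\end{theorem}

At $D=2-\gamma$ this is the RP formula of Ref.~\cite{KKCA}.
The following applications are verified in Appendix~\ref{app:ex}. In all of them (A1) is assumed.

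\emph{(i) Deterministic hopping.}
Let $J$ be $N^{-\gamma/2}$ times the adjacency matrix of the Paley graph of prime order $N$, or $N^{-\gamma/2}$ times a symmetric Hadamard matrix.
For $1<\gamma<2$ the hopping is flat and $D=2-\gamma$.
These models have no hopping disorder at all.

\emph{(ii) TI-RP model.}
Let $J=\sum_pj_p|p\rangle\langle p|$, where $|p\rangle$ are plane waves and $j_p$ are independent centered Gaussian variables of variance $N^{1-\gamma}$.
For $1\le\gamma<2$ the hopping is flat and $D=2-\gamma$, whatever constant mean is added to the hopping terms.
For $\gamma<1$ the information dimension is $1$, and for $\gamma>2$ typical states sit on one site.
If $\rho$ is a centered Gaussian, the same statements hold in momentum space for $N^{(\gamma-1)/2}H$, with $\gamma$ replaced by $2-\gamma$.
This establishes the transitions at $\gamma=0,1,2$ predicted in Ref.~\cite{NKK}.

\emph{(iii) Many constraints.}
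In the previous model with $1<\gamma<2$, add a barrier $U=U_N\ge1$ to each $j_p$ independently with probability $N^{b-1}$, where $0<b<1$.
The hopping stays flat and $D=\max(2-\gamma,b)$, however large $U$ is.
The added matrix has rank about $N^b$, so the exponent of the rank in Theorem~\ref{th:main}(b) cannot be raised.

\emph{(iv) RP--YS mixture.}
Take independent Gaussian hopping with mean $N^{-\gamma_0/2}$ and standard deviation $N^{-\tilde\gamma/2}$.
For $1\le\tilde\gamma<2$ it is flat and $D=2-\tilde\gamma$.
For all $\tilde\gamma\ge1$ we have $K\lesssim N^{2-\gamma_{\rm eff}}$, where $\gamma_{\rm eff}=\min(\tilde\gamma,\max(\gamma_0,2))$ is the exponent found in Ref.~\cite{NK}.
This example serves as a check, since Ref.~\cite{CEH} also applies to it.

Without flatness the lower bound $n$ can be the true support. A direct sum of many identical flat blocks is an example.

\section{Two-sided matrix inversion}\label{sec:inv}

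From now on, except in Appendices~\ref{app:up} and~\ref{app:ex}, we assume (A1)--(A3) and take $z=E+i\eta$ with $E$ in a bulk interval $I$ and $N^{-2}\le\eta\le\Gamma$.
We write $Y\prec Z$ if for all $\kappa,A>0$ one has $\mathbb P(|Y|>N^\kappa Z)\le N^{-A}$ for large $N$.
Suppose that $Z\ge N^{-C}$ is deterministic and that each moment of $Y$ is polynomially bounded in $N$. Then $Y\prec Z$ is equivalent to $\|Y\|_{L^k}\le N^{o(1)}Z$ for all $k$, and so it survives partial averaging.
The site basis is denoted by $e_x$, and $\one_B$ is the projection on a set $B$ of sites.

\subsection{Effective hopping}

Put $\omega''=\im\omega$, $\zeta''=\im\zeta$ and
\be
g=g_\rho(\omega)=g_J(\zeta),\qquad \Theta=-1/g=\zeta+\omega-z .
\ee
By (A1), $g_\rho$ and $h_\rho$ are continuous and have strictly positive imaginary parts on the closed upper half-plane.
Since $\omega$ is bounded, $\zeta$ stays in a compact subset of $\mathbb C_+$, and $|g|\asymp\im g\asymp\zeta''-\eta\asymp1$.

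We invert both parts of the Hamiltonian and subtract their averages:
\be
(J-\zeta)^{-1}=g(1+t),\qquad R=(V-\omega)^{-1}=g(1+r).
\ee
The matrix $t$ is deterministic and normal. The matrix $r$ is diagonal, with independent centered entries.
From $M^*M=\im M/\zeta''$ we get
\be
\frac{\omega''-\eta}{\zeta''}=\frac1N\Tr t^*t\asymp\frac1{N^2}\sum_{p,p'}\frac{(j_p-j_{p'})^2}{(1+j_p^2)(1+j_{p'}^2)}\asymp\Gamma .
\ee
For the last lower bound, use (A2) and keep only the bounded $j_{p'}$ on the other side of zero from $j_p$.
The same identity shows that $(t^*t)_{xx}$ differs from its average over $x$ by $O(|M_{xx}-g|)=o(\Gamma)$.
Hence
\be\label{eq:sizes}
\omega''\asymp\Gamma,\qquad \|t\|\lesssim1,\qquad \|te_x\|^2=\|t^*e_x\|^2\lesssim\Gamma,\qquad |t_{xy}|\prec\lambda .
\ee
Since $|1+r_x|\asymp1/|\ep_x-\omega|$, we also have
\be\label{eq:r}
|r_x|\lesssim1/\Gamma,\qquad \E|r_x|^2\lesssim1/\Gamma,\qquad \E|r_x|\lesssim\ln N .
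\ee

Adding the three terms of $H-z=(J-\zeta)+(V-\omega)+\Theta$ gives
\[
H-z=g^{-1}(1+t)^{-1}(1-tr)(1+r)^{-1}.
\]
This factorization is due to Haagerup and Lehner, see Ref.~\cite{Lehner}.
For the Green function $G=(H-z)^{-1}$ it yields
\be\label{eq:G}
G=R+g^{-1}RXR,\qquad X=(1-tr)^{-1}t .
\ee
The effective hopping $X$ sums all scattering paths. Two estimates on it are needed.
The second uses the norm
\be
\|Y\|_S=\max_{|B|\le S}\|\one_BY\one_B\| .
\ee

\begin{proposition}\label{pr:entry}
If $\eta\ge\Gamma N^{-o(1)}$, then $\max_{x,y}|X_{xy}|\prec\lambda$.
\end{proposition}

\begin{proposition}\label{pr:sparse}
Let $\eta\ge\Gamma N^{-o(1)}$, $\omega''\le\ell\le N^2$ and $1\le S\le N$. Let $\chi$ be the projection on the sites with $|\ep_x-\omega|\le\ell$. Then
\be
\|\chi(X-t)\chi\|_S\prec\ell\Big(\sqrt{\frac{S\Gamma}{n\ell}}+\frac1{\sqrt n}\Big).
\ee
\end{proposition}

They are proved in Appendices~\ref{app:entry} and~\ref{app:sparse}, along every sequence of parameters with $\ln(\Gamma/\eta)=o(\ln N)$.
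We extend them by the following \emph{diagonal argument}.
Suppose that, along every such sequence, an event has probability at least $1-N^{-A}$ for large $N$.
Then for some $\delta>0$ the same is true uniformly in $\Gamma N^{-\delta}\le\eta\le\Gamma$.
Otherwise there would be counterexamples at sizes $N_1<N_2<\cdots$ with $\eta\ge\Gamma N_k^{-1/k}$, and they would form part of such a sequence.

\subsection{Ward identity}

We will switch on the disorder gradually, replacing $r$ by a diagonal matrix $s$.
Define the concave function
\be
\Delta(\xi)=\im[\Theta(1+\bar\xi)]-\omega''|1+\xi|^2
\ee
and the disc $\mathbb D=\{\xi\in\mathbb C:\Delta(\xi)\ge0\}$.
On this disc $|1+\xi|\lesssim1/\Gamma$.
One checks that $\Delta(r_x)=0$ and $\Delta(0)=\zeta''-\eta$. Therefore $\Delta(\theta r_x)\gtrsim1-\theta$ for $0\le\theta\le1$.

Let $s$ have entries in $\mathbb D$, and suppose that two vectors satisfy $v=t(u+sv)$.
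Put $\phi=u+(1+s)v=(1+t)(u+sv)$.
Then $(J-\zeta)\phi=-\Theta(u+sv)$, so
\[
\zeta''\|\phi\|^2=\im[\Theta\langle\phi,u+sv\rangle].
\]
The definition of $\Delta$ gives
\[
\omega''\|\phi-u\|^2+\sum_x\Delta(s_x)|v_x|^2=\im[\Theta\langle\phi-u,v\rangle].
\]
Adding these and using $\im\Theta=\zeta''+\omega''-\eta$, we obtain
\be\label{eq:ward}
\eta\|\phi\|^2+\sum_x\Delta(s_x)|v_x|^2=\omega''\|u\|^2+2\omega''\re\langle u,(1+s)v\rangle-\im[\Theta\langle u,v\rangle].
\ee

For $u=0$ this forces $\phi=0$, hence $sv=0$ and $v=0$.
So $X(s)=(1-ts)^{-1}t$ is defined and smooth on $\mathbb D^N$.
Next take $u=(1+s)u'$ with $\|u'\|=1$. Equation~\eqref{eq:ward} gives $\eta\|(1+s)v\|^2\lesssim1/\Gamma+\|(1+s)v\|$, and thus
\be\label{eq:op}
\|(1+s)X(s)(1+s)\|\lesssim1/\eta .
\ee
In particular $\|X\|\lesssim\eta^{-1}(1+\|V\|)^2$, also when some $r_a$ is replaced by zero.
This supplies all polynomial moment bounds used below.
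Finally, changing one entry $s_a$ by $\xi$ changes $X=X(s)$ by
\be\label{eq:rank1}
\frac{\xi}{1-\xi X_{aa}}\,Xe_ae_a^*X .
\ee

\section{Eigenstate calculation}\label{sec:eig}

\subsection{Weight on sets of sites}

We measure the detuning of a site from the energy $E$ by
\be
d_x(E)=|\ep_x-\omega(E+i\Gamma)|\gtrsim\Gamma .
\ee
The Schwarz--Pick lemma gives $|d\omega/dz|\le\omega''/\eta\lesssim\Gamma/\eta$.
Hence, for $E,E'\in I$ with $|E-E'|\lesssim\Gamma$,
\be\label{eq:compare}
\Big(\frac{d_x(E')}{|\ep_x-\omega(E+i\eta)|}\Big)^{\pm1}\lesssim1+\ln\frac\Gamma\eta .
\ee
By the Chernoff bound, $\#\{x:d_x(E)<\ell\}\prec N\ell$ for $\ell\ge\Gamma$.

\begin{lemma}\label{le:sets}
Fix $E\in I$. The following bounds hold simultaneously for all $\ell>0$ and all $B\subset\{x:d_x(E)\ge\ell\}$.

(a) For $\eta=\Gamma$ one has $\eta^2\|\one_BG\|^2\prec\Gamma/\ell$.

(b) Given $\kappa,A>0$, let $\delta>0$ be small enough and $\eta=\Gamma N^{-\delta}$. For large $N$, with probability at least $1-N^{-A}$,
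\be
\eta^2\|\one_BG\|^2\le N^{-\delta/2}\,\Gamma/\ell\qquad\text{whenever }|B|\le N^{-\kappa}n\ell/\Gamma .
\ee
\end{lemma}

\begin{proof}
We may assume $\|V\|\le N$.
Split $B$ into $O(\ln N)$ parts $B'$ on which $\ell'/2<|\ep_x-\omega|\le\ell'$, with $\ell'=2^k\omega''$.
By Eq.~\eqref{eq:compare}, only $\ell'\gtrsim\ell/\ln N$ occur.
Let $\chi$ be the projection of Proposition~\ref{pr:sparse} at the scale $\ell'$.
Since $\eta GG^*=\im G$, Eq.~\eqref{eq:G} gives
\[
\eta^2\|\one_{B'}G\|^2\lesssim\frac{\eta}{\ell'^2}\big(\Gamma+\|\one_{B'}X\one_{B'}\|\big).
\]
It suffices to show $\|\one_{B'}X\one_{B'}\|\prec\ell'$, because the sum over the parts is then $\prec\eta/\ell$.

In case (a) we have $\|\chi X\chi\|\prec\ell'$ by Lemma~\ref{le:apriori} of Appendix~\ref{app:apriori}.
In case (b), Lemma~\ref{le:weights} gives $\|\chi t\chi\|\prec\ell'$, uniformly in $\eta$.
Also $|B'|\le S:=\min(N,N^{-\kappa/2}n\ell'/\Gamma)$.
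Proposition~\ref{pr:sparse} and the diagonal argument give $\|\chi(X-t)\chi\|_S\le\ell'$ with the required probability.
\end{proof}

For each of the two values of $\eta$, we apply the lemma on an $\eta$-net of $I$ with $O(1/\eta)$ points.
If $H\psi=\mu\psi$ with $\mu\in I$, and $E$ is the nearest net point, then $\psi=(\mu-z)G\psi$. Therefore
\be\label{eq:psiG}
\|\one_B\psi\|^2\le2\eta^2\|\one_BG\|^2 .
\ee

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
There are at most $nN^{-\kappa}$ sites with $|\psi(x)|^2>N^\kappa/n$, and all sites have $d_x\ge c\Gamma$.
Lemma~\ref{le:sets}(b), with $\ell=c\Gamma$ and $\kappa/2$ in place of $\kappa$, shows that these sites carry weight $\lesssim N^{-\delta/2}$.

For the sites with $|\psi(x)|^2<N^{-\kappa}/K$, take $\ell=\Gamma N^{\kappa/2}$.
Those with $d_x<\ell$ carry weight $\prec N\ell\cdot N^{-\kappa}/K=N^{-\kappa/2}$.
Those with $d_x\ge\ell$ carry weight $\prec N^{-\kappa/2}$ by Lemma~\ref{le:sets}(a).
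Decreasing $\delta$ gives Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Lorentzian profile and spectrum of fractal dimensions}

Equation~\eqref{eq:G} and Proposition~\ref{pr:entry} give, for $\eta\ge\Gamma N^{-o(1)}$,
\be\label{eq:BW}
\im G_{xx}(z)=\frac{\omega''}{(\ep_x-\re\omega)^2+\omega''^2}\,\big(1+O_\prec(n^{-1/2})\big).
\ee
This is the Lorentzian profile used for RP-type models in Refs.~\cite{Monthus,BS,NK}, here with no average over the hopping.

Let $\eta_1=\Gamma\min(1,|I|/4)$ and $\eta_2=\eta_1/L$, where $L$ is a large constant.
Consider a window $\mathcal I=[E-\eta_1,E+\eta_1]\subset I$.
By the spectral theorem,
\[
\eta_2\Big[\im G_{xx}(E+i\eta_2)-\frac2L\im G_{xx}(E+i\eta_1)\Big]\le\sum_{E_m\in\mathcal I}|\psi_m(x)|^2\le2\eta_1\im G_{xx}(E+i\eta_1).
\]
By Eqs.~\eqref{eq:compare} and~\eqref{eq:BW}, the two values of $\im G_{xx}$ differ by a factor $O(\ln^2L)$.
So, for $L$ large enough and outside an event of probability smaller than any power of $N$,
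\be\label{eq:window}
\sum_{E_m\in\mathcal I}|\psi_m(x)|^2\asymp\frac{\Gamma^2}{d_x(E)^2}\qquad\text{for all }x .
\ee
The terms on the right are independent and bounded, and have mean $\asymp\Gamma$.
Summing over $x$ and using the Chernoff bound, we find that $\mathcal I$ contains $\asymp K$ eigenvalues.
Since $I$ contains $\asymp1/\Gamma$ disjoint windows, it contains $\asymp N$ eigenvalues.

\begin{proof}[Proof of Theorem~\ref{th:f}]
Write $f=f(\alpha)$ and choose $\ell\in[\Gamma,1]$ with $N\ell=N^{f+o(1)}$.
Then also $N^\alpha\Gamma/\ell=N^{f+o(1)}$.
By Lemma~\ref{le:sets}(a) and Eq.~\eqref{eq:psiG}, each eigenvector with energy in $I$ has
\[
\#\{x:|\psi(x)|^2\ge N^{-\alpha-\kappa}\}\prec N\ell+N^{\alpha+\kappa}\Gamma/\ell .
\]
This proves the upper bound.

For the lower bound fix a window $\mathcal I$, and consider the shell $\ell\le d_x(E)\le C\ell$ with $C$ large.
It has $\asymp N\ell$ sites.
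By Eq.~\eqref{eq:window}, the $\asymp K$ states of the window have total weight $\gtrsim K\Gamma/\ell$ on the shell.

Intensities below $N^{-\alpha-\kappa}$ contribute at most $N^{-\kappa+o(1)}K\Gamma/\ell$ to this weight.
By Lemma~\ref{le:sets}(a) and Eq.~\eqref{eq:compare}, each state has $\prec N^{1-\kappa}\ell$ intensities above $N^{-\alpha+\kappa}$ in the shell.
Since $n/\Gamma=N$, Lemma~\ref{le:sets}(b) applies to this set of sites. These intensities therefore contribute $\lesssim N^{-\delta/2}K\Gamma/\ell$ in total.

The remaining pairs $(m,x)$ carry weight $\gtrsim K\Gamma/\ell$, so there are at least $KN^{f-\kappa-o(1)}$ of them.
Summing over $\asymp N/K$ disjoint windows finishes the proof.
\end{proof}

\subsection{Inclusion of constraints}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
The number of eigenvalues in $I$ follows from the count for $H$ and interlacing.

Let $G'=(H+J'-z)^{-1}$.
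The difference $G'-G$ has rank at most $KN^{-\kappa}$ and norm at most $2/\eta$.
An eigenvector $\psi'$ of $H+J'$ with energy $\mu$ within $\eta$ of $E$ satisfies
\[
\psi'=(\mu-z)G\psi'+\xi,\qquad \xi=(\mu-z)(G'-G)\psi' .
\]
The sum of $\|\xi\|^2$ over the eigenvectors assigned to one net point is at most $2\eta^2\|G'-G\|_{\rm HS}^2\le8KN^{-\kappa}$.
The sum over both nets is therefore $O(N^{1-\kappa+\delta})$.

Take $\delta\le\kappa/4$.
Then all but $O(N^{1-\kappa/2})$ eigenvectors have $\|\xi\|^2\le N^{-\kappa/4}$ for both values of $\eta$.
For these vectors $\|\one_B\psi'\|\le\sqrt2\,\eta\|\one_BG\|+N^{-\kappa/8}$ for all $B$.
The proof of part (a) applies with this bound in place of Eq.~\eqref{eq:psiG}.
\end{proof}

\section{Conclusion and discussion}

We have shown that a fractal phase requires neither independent nor random hopping terms.
Under (A1) and (A2), flatness of the inverted hopping matrix is enough, and the information dimension of bulk states is $\ln K/\ln N$.
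The robustness observed in Ref.~\cite{NK} is then a statement about ranks.
A constraint of any strength counts as one unit, and the dimension of typical states cannot change until the number of constraints reaches the number of occupied sites, up to a factor $N^{o(1)}$.

Several questions remain open.
We bound the total weight of intensities above $N^{-D+\kappa}$ by a small power of $N$, but do not show that such intensities are absent. Thus we do not determine $f(\alpha)$ for $\alpha<D$, or the dimensions $D_q$ with $q>1$. For models with a Wigner component, Refs.~\cite{vSW,Ben,CEH} are stronger in this respect.
We prove nothing about local level statistics.
Finally, (A3) excludes hopping with nearest-neighbor entries of $M$ of order one, so our lower bounds do not address the power-law ensembles of Ref.~\cite{NK}.

\begin{thebibliography}{99}
\bibitem{NK} P.~A.~Nosov and I.~M.~Khaymovich, Robustness of delocalization to the inclusion of soft constraints in long-range random models, Phys. Rev. B {\bf 99}, 224208 (2019); arXiv:1904.11509.
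\bibitem{RP} N.~Rosenzweig and C.~E.~Porter, Phys. Rev. {\bf 120}, 1698 (1960).
\bibitem{KKCA} V.~E.~Kravtsov, I.~M.~Khaymovich, E.~Cuevas, and M.~Amini, New J. Phys. {\bf 17}, 122002 (2015).
\bibitem{YS} R.~Modak, S.~Mukerjee, E.~A.~Yuzbashyan, and B.~S.~Shastry, New J. Phys. {\bf 18}, 033010 (2016).
\bibitem{ASW} M.~Aizenman, M.~Shamis, and S.~Warzel, Resonances and partial delocalization on the complete graph, Ann. Henri Poincar\'e {\bf 16}, 1969 (2015).
\bibitem{NKK} P.~A.~Nosov, I.~M.~Khaymovich, and V.~E.~Kravtsov, Correlation-induced localization, Phys. Rev. B {\bf 99}, 104203 (2019).
\bibitem{KK} A.~G.~Kutlin and I.~M.~Khaymovich, Emergent fractal phase in energy stratified random models, SciPost Phys. {\bf 11}, 101 (2021).
\bibitem{MGK} V.~Motamarri, A.~S.~Gorsky, and I.~M.~Khaymovich, Localization and fractality in disordered Russian Doll model, arXiv:2112.05066.
\bibitem{vSW} P.~von Soosten and S.~Warzel, Non-ergodic delocalization in the Rosenzweig--Porter model, Lett. Math. Phys. {\bf 109}, 905 (2019).
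\bibitem{Ben} L.~Benigni, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 56}, 2822 (2020).
\bibitem{CEH} G.~Cipolloni, L.~Erd\H os, and J.~Henheik, On a Rosenzweig--Porter-type model, arXiv:2607.02446.
\bibitem{BES} Z.~Bao, L.~Erd\H os, and K.~Schnelli, Local law of addition of random matrices on optimal scale, Commun. Math. Phys. {\bf 349}, 947 (2017).
\bibitem{TCSV} A.~M.~Tulino, G.~Caire, S.~Shamai, and S.~Verd\'u, IEEE Trans. Inf. Theory {\bf 56}, 1187 (2010).
\bibitem{AF} G.~W.~Anderson and B.~Farrell, Asymptotically liberating sequences of random unitary matrices, Adv. Math. {\bf 255}, 381 (2014).
\bibitem{RV} M.~Rudelson and R.~Vershynin, Commun. Pure Appl. Math. {\bf 61}, 1025 (2008). For complex vectors see S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing} (Birkh\"auser, 2013), Lemma~12.36.
\bibitem{BDH} A.~Black, R.~Drogin, and F.~Hern\'andez, Self-consistent equations and quantum diffusion for the Anderson model, preprint (2025).
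\bibitem{BB} S.~T.~Belinschi and H.~Bercovici, A new approach to subordination results in free probability, J. Anal. Math. {\bf 101}, 357 (2007).
\bibitem{Soven} P.~Soven, Phys. Rev. {\bf 156}, 809 (1967).
\bibitem{Lehner} F.~Lehner, On the computation of spectra in free probability, J. Funct. Anal. {\bf 183}, 451 (2001).
\bibitem{Monthus} C.~Monthus, J. Phys. A {\bf 50}, 295101 (2017).
\bibitem{BS} E.~Bogomolny and M.~Sieber, Phys. Rev. E {\bf 98}, 032139 (2018).
\bibitem{SW} B.~Simon and T.~Wolff, Commun. Pure Appl. Math. {\bf 39}, 75 (1986).
\bibitem{Tropp} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. {\bf 12}, 389 (2012).
\bibitem{Tropp2} J.~A.~Tropp, Norms of random submatrices and sparse approximation, C. R. Math. {\bf 346}, 1271 (2008).
\bibitem{KY} A.~Knowles and J.~Yin, Anisotropic local laws for random matrices, Probab. Theory Relat. Fields {\bf 169}, 257 (2017).
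\bibitem{Pisier} G.~Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math. {\bf 1206}, 167 (1986).
\end{thebibliography}

\appendix

\section{Upper bound for arbitrary hopping}\label{app:up}

Here we prove Theorem~\ref{th:up} by spectral averaging~\cite{SW}.
The spectrum of $H$ is almost surely simple, because its discriminant is a nonzero polynomial in the site energies.
The Schur complement formula gives
\be
G_{xx}(z)=\frac1{\ep_x+J_{xx}-z-\Sigma(z)},\qquad \Sigma(z)=\sum_{k=1}^{N-1}\frac{c_k}{\mu_k-z},
\ee
where $c_k\ge0$ and $\mu_k\in\mathbb R$ do not depend on $\ep_x$.
The eigenvalues with $\psi_m(x)\ne0$ are the solutions of $\ep_x=E+\Sigma(E)-J_{xx}$, and $|\psi_m(x)|^2=1/(1+\Sigma'(E_m))$.

Change the integration variable from $\ep_x$ to $E$.
The contribution of the site $x$ to the double sum in Eq.~\eqref{eq:up}, averaged over $\ep_x$, is then at most $\|\rho\|_\infty$ times
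\[
|\{E\in I:\Sigma'(E)\ge S\}|\le\sum_k\int_I\min\Big(1,\frac{c_k}{S(\mu_k-E)^2}\Big)dE\lesssim\sum_k\sqrt{\frac{c_k}{S(1+\mu_k^2)}}\le\sqrt{\frac{N\im\Sigma(i)}S}.
\]
This length is also at most $|I|$.
With $\sigma_x=\min(1,\im\Sigma(i))$, the contribution is therefore $\lesssim\sigma_x+\sqrt{N\sigma_x/S}$.
By Jensen's inequality it remains to prove $\sum_x\E\sigma_x\lesssim K$.

Let $Y=G(i)-(V-i)^{-1}$.
Cutting the spectrum of $J$ at $\pm1$ splits it into a part of rank at most $2K$ and a part of squared Hilbert--Schmidt norm at most $2K$.
The resolvent identity then gives $\|Y\|_{\rm HS}^2\lesssim K$.
On the other hand,
\[
\im\Sigma(i)=\sum_{y\ne x}\frac{|G_{yx}(i)|^2}{|G_{xx}(i)|^2}.
\]
Choose $C_0$ with $\mathbb P(|\ep_x|\le C_0)\ge1/2$.
On this event either $\|Ye_x\|\ge c$ or $|G_{xx}(i)|\ge c$, and in both cases $\sigma_x\lesssim\|Ye_x\|^2$.
Since $\sigma_x$ is independent of $\ep_x$, we get $\E\sigma_x\lesssim\E\|Ye_x\|^2$.
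Summation over $x$ completes the proof.

\section{A priori bounds}\label{app:apriori}

We use two matrix concentration inequalities~\cite{Tropp}.
Let $Y_a$ be independent matrices of size at most $N$, with $\|Y_a\|\le b$.
If they are positive semidefinite, then $\|\sum Y_a\|\prec\|\sum\E Y_a\|+b$ (Chernoff).
If they are centered, then $\|\sum Y_a\|\prec\|\sum\E(Y_aY_a^*+Y_a^*Y_a)\|^{1/2}+b$ (Bernstein).

For $\Gamma\le\ell\le1$, an \emph{$\ell$-weight} is a diagonal matrix with entries $w_x=w(\ep_x)\ge0$, where the deterministic function $w$ satisfies $\E w_x^2\prec1$ and $\sup w^2\prec1/\ell$.
A \emph{weight} is a $\Gamma$-weight.
By Eq.~\eqref{eq:r}, the following are weights:
\be
1,\qquad \sqrt\Gamma\,(1+|r|),\qquad q=(1+|r|)^{1/2},\qquad \chi/\sqrt\ell\ \text{ with $\chi,\ell$ as in Proposition~\ref{pr:sparse}}.
\ee
Define
\be
\tn{Y}_\ell=\max_{x,y}\Big\{\|Y\|,\ \frac{\|Ye_x\|}{\sqrt\ell},\ \frac{\|Y^*e_x\|}{\sqrt\ell},\ \frac{|Y_{xy}|}\ell\Big\}.
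\ee
Equation~\eqref{eq:sizes} gives $\tn t_\Gamma\lesssim1$.
The next lemma is a weighted form of known bounds for random submatrices~\cite{Tropp2}.

\begin{lemma}\label{le:weights}
For deterministic $Y$ and $\ell$-weights $w,\tilde w$,
\be
\|wY\|\prec\|Y\|+\ell^{-1/2}\max_x\|Y^*e_x\|,\qquad \|wYe_x\|\prec\sqrt\ell\,\tn Y_\ell,\qquad \|wY\tilde w\|\prec\tn Y_\ell .
\ee
\end{lemma}

\begin{proof}
The first bound is the Chernoff inequality for $\sum_xw_x^2\,Y^*e_xe_x^*Y$.
The second is the first applied to a single column.

In the third, the diagonal part of $Y$ is bounded directly.
The off-diagonal part is the average of $4\cdot\one_\Omega Y\one_{\Omega^c}$ over all sets $\Omega$ of sites.
For fixed $\Omega$, the matrix $\one_\Omega Y\one_{\Omega^c}\tilde w$ is independent of $w\one_\Omega$.
By the first two bounds it has norm $\prec\tn Y_\ell$ and row norms $\prec\sqrt\ell\,\tn Y_\ell$.
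Apply the first bound to it conditionally, and average over $\Omega$ using Minkowski's inequality in $L^k$.
\end{proof}

The Ward identity controls a vector mainly on the resonant sites.
The next lemma transfers this control to all sites.

\begin{lemma}\label{le:sample}
Simultaneously for all $s=\theta r$, $0\le\theta\le1$, and all vectors $v$,
\be
\|qv\|\prec\|q(1-ts)v\|+\sqrt\Gamma\,\|(1+s)v\| .
\ee
\end{lemma}

\begin{proof}
We have $g(1+s_x)=(1-\theta)g+\theta R_{xx}$, where $R_{xx}\in\mathbb C_+$ and $\im g\asymp|g|$. Hence
\be\label{eq:cone}
|1+s_x|\gtrsim1-\theta+\theta|1+r_x| .
\ee
Fix $\kappa>0$, and set $L=N^\kappa$ and $\ell=L^4\Gamma$.
It suffices to prove the claim with an extra factor $L^4$.
If $\ell>1$, this follows from $q\lesssim L^2$ and $|1+s_x|^{-1}\lesssim1+\|V\|\prec1$.
So let $\ell\le1$.

\emph{Splitting the disorder.}
Call a site near if $|\ep_x-\re\omega|\le\ell$. By (A1) this has probability $\asymp\ell$.
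Introduce two $\ell$-weights,
\[
w_x^2=1+\frac1{\max(|\ep_x-\re\omega|,\ell)},\qquad \tilde w=\frac{\one_{\rm near}}{\sqrt\ell}.
\]
They satisfy $w\lesssim q\lesssim L^2w$.
Let $\hat r_x=r_x$ on the other sites and $\hat r_x=\E[r_x\,|\,x\text{ near}]$ on near sites.
Then $\E\hat r_x=0$, $|\hat r_x|\lesssim w_x^2\ln N$ and $\E|\hat r_x|^2\prec1/\ell$.
On near sites $|1+r_x|\gtrsim1/\ell$, so $|r_x-\hat r_x|\prec|1+r_x|$.
By Eq.~\eqref{eq:cone} we can write
\[
sv=\theta\hat rv+\tilde w\xi,\qquad \|\xi\|\prec\sqrt\ell\,\|(1+s)v\| .
\]

\emph{Splitting the hopping.}
Let $P$ be the spectral projection of the normal matrix $t$ on its eigenvalues of modulus greater than $1/L$. Put $t_0=t(1-P)$.
From $P\le L^2t^*t$ we get $P_{xx}\lesssim\ell/L^2$. The entries of $tP=PtP$ obey the same bound, and so $\tn{t_0}_\ell\lesssim1/L$.
Lemma~\ref{le:weights}, and the Bernstein inequality for $\sum_x\hat r_xPe_xe_x^*P$, give
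\[
\|wt_0w\|+\|wt_0\tilde w\|+\|P\hat rP\|\prec1/L,\qquad \|wP\|+\|\tilde wP\|\prec1 .
\]
These bounds involve neither $v$ nor $\theta$.

\emph{Closing the estimate.}
Put $u=(1-ts)v$ and $v_0=u+t_0sv$, so that $v=v_0+PtPsv$. Then
\begin{align*}
\|wv_0\|&\prec\|wu\|+\|\xi\|+\|wv\|/L,\\
\|Psv\|&\prec\|wv_0\|+\|\xi\|+\|Psv\|/L,\\
\|wv\|&\prec\|wv_0\|+\|Psv\| .
\end{align*}
Absorbing the terms with $1/L$ gives $\|wv\|\prec\|wu\|+\|\xi\|$. This is the required bound.
\end{proof}

\begin{lemma}\label{le:apriori}
Let $\eta\ge\Gamma N^{-o(1)}$, and let $w,\tilde w$ be weights. Then $X=X(\theta r)$ satisfies $\|wX\tilde w\|\prec1$, uniformly in $0\le\theta\le1$.
On the event $|X_{xx}|\le\Gamma$ it also satisfies
\be\label{eq:rows}
\|wXe_x\|^2+\|wX^*e_x\|^2\prec\Gamma,\qquad \|Xe_x\|^2+\|X^*e_x\|^2\lesssim\frac\Gamma{1-\theta}.
\ee
\end{lemma}

\begin{proof}
Replacing $J$ by $J^T$ preserves the assumptions and the values of $\omega,\zeta$, and replaces $X$ by $X^T$. So every bound has a transposed version.

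Let $s=\theta r$ and $b=\sqrt\Gamma(1+s)$. Then $|b|$ is bounded by a weight, and $\|bXb\|\prec1$ by Eq.~\eqref{eq:op}.
Since $(1-ts)X=t$, Lemmas~\ref{le:weights} and~\ref{le:sample} give
\[
\|qXb\|\prec\|qtb\|+\|bXb\|\prec1 .
\]
By transposition $\|bXq\|\prec1$. The same lemmas then give $\|qXq\|\prec\|qtq\|+\|bXq\|\prec1$.
General weights follow from $X=t+tst+tsXst$ and $|s|\le q^2$.

Now take $u=e_x$ and $v=Xe_x$ in Eq.~\eqref{eq:ward}.
Its right side is $\lesssim\Gamma+|X_{xx}|\lesssim\Gamma$.
This gives the second bound in Eq.~\eqref{eq:rows}, and also $\|(1+s)v\|\prec1$.
Lemma~\ref{le:sample} then yields $\|qv\|\prec\|qte_x\|+\sqrt\Gamma\prec\sqrt\Gamma$.
General weights follow from $v=te_x+tsv$.
\end{proof}

\section{Entries of the effective hopping}\label{app:entry}

Here we prove Proposition~\ref{pr:entry}.
We derive a differential inequality along $s=\theta r$, in the spirit of the self-consistent comparison of Ref.~\cite{KY}.

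Fix $\kappa>0$ so small that $N^\kappa\le n^{1/8}$, and an integer $k\ge2$ so large that $N^{9/k}\le n^{1/4}$.
Constants may depend on $k$.
Set $\Lambda_0=N^\kappa\lambda\le\Gamma n^{-3/8}$. For $X=X(s)$ define
\be
\Lambda^{2k}=\sum_{x,y}\pi_{xy}|X_{xy}|^{2k},\qquad \mathcal U=\Big(\frac\Lambda{\Lambda_0}\Big)^{2k},\qquad
\pi_{xy}=\begin{cases}1,&x\ne y,\\ \sqrt n/\Gamma,&x=y.\end{cases}
\ee
Note that $|X_{xy}|\le\Lambda$ and $\sum\pi_{xy}\le2N^2$.
Let $F$ be smooth, concave and nondecreasing, equal to the identity on $[0,1/2]$ and constant on $[1,\infty)$.
Put
\be
\Phi(s)=F(\mathcal U),\qquad \varphi(\theta)=\E\,\Phi(\theta r),\qquad T=1+\Gamma^{-1}\max_x\big(\|Xe_x\|^2+\|X^*e_x\|^2\big).
\ee

\subsection{Expansion}

Let $\partial_{a,\xi}$ be the real derivative in $s_a$ along $\xi\in\mathbb C$, so that $\varphi'=\sum_a\E\,\partial_{a,r_a}\Phi$.
Let $\Xi_a$ be the supremum over $s_a\in\mathbb D$ of the norm of the third derivative of $\Phi$ in $s_a$. It is independent of $r_a$.

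Expand $\partial_{a,r_a}\Phi$ around $s_a=0$.
The leading term has mean zero, because $\E r_a=0$.
In the next term we may replace the direction $r_a$ by an independent copy $\xi$, and then move the base point back to $s_a=\theta r_a$.
Since $\E|r_a|^3\lesssim\Gamma^{-2}$, this gives
\be\label{eq:phi}
\varphi'(\theta)\le\E\Big[\theta\sum_a\E_\xi\,\partial_{a,\xi}^2\Phi+C\Gamma^{-2}\sum_a\Xi_a\Big].
\ee

Suppose $\mathcal U\le2$ at some point of $\mathbb D^N$.
By Eq.~\eqref{eq:rank1}, any change of $s_a$ within $\mathbb D$ multiplies row $a$ and column $a$ of $X$ by $1+o(1)$.
It changes each entry by at most $C\Lambda^2/\Gamma\le n^{-1/4}\Lambda$, and so it changes $\mathcal U$ by a factor $1+o(1)$.
As $F$ is constant on $[1,\infty)$, the bracket in Eq.~\eqref{eq:phi} vanishes unless $\mathcal U(\theta r)\le2$.
We assume this inequality in the next two steps.

\subsection{Remainder}

The numbers $Z_{xy}=|X_{xy}|+n^{-1/4}\Lambda$ bound the entries after any single change of this kind.
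The complex derivatives of $X_{xy}$ in $s_a$ are $j!\,X_{xa}X_{aa}^{j-1}X_{ay}$.
Hence for $j=1,2,3$ the $j$th derivative of $\mathcal U$ in $s_a$ is $\lesssim\Lambda^{j-2}Q_a$ throughout $\mathbb D$, where
\[
Q_a=\Lambda_0^{-2k}\Lambda^3\sum_{x,y}\pi_{xy}Z_{xy}^{2k-3}|X_{xa}||X_{ay}| .
\]
H\"older's inequality gives $\sum\pi_{xy}Z_{xy}^{2k-3}\lesssim N^{3/k}\Lambda^{2k-3}$. Therefore
\[
Q_a\lesssim N^{3/k}\Lambda^2,\qquad \sum_aQ_a\lesssim N^{3/k}\,\Gamma T\,\mathcal U .
\]
By the chain rule $\Xi_a\lesssim\Lambda Q_a(1+Q_a/\Lambda^2)^2$. Thus
\be\label{eq:rem}
\Gamma^{-2}\sum_a\Xi_a\lesssim N^{9/k}\frac\Lambda\Gamma\,T\,\mathcal U\lesssim T\,\mathcal U .
\ee

\subsection{Main term}

Concavity of $F$ gives $\partial^2_{a,\xi}\Phi\le F'(\mathcal U)\,\partial_{a,\xi}^2\mathcal U$, with $0\le F'\le1$. Also
\[
\partial^2_{a,\xi}|X_{xy}|^{2k}\le C|\xi|^2|X_{xy}|^{2k-2}|X_{xa}X_{ay}|^2+4k|X_{xy}|^{2k-2}\re\big(\xi^2\bar X_{xy}X_{xa}X_{aa}X_{ay}\big).
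\]
Let $d=\operatorname{diag}(X_{aa})$, and recall that $\E|\xi|^2\lesssim1/\Gamma$.
The first sum in Eq.~\eqref{eq:phi} is at most $C(I_1+I_2)/(\Gamma\Lambda_0^{2k})$, where
\[
I_1=\sum_{x,y,a}\pi_{xy}|X_{xy}|^{2k-2}|X_{xa}|^2|X_{ay}|^2,\qquad I_2=\sum_{x,y}\pi_{xy}|X_{xy}|^{2k-1}|(XdX)_{xy}| .
\]

In $I_1$ use $|X_{xy}|^{2k-2}|X_{xa}|^2\le|X_{xy}|^{2k}+|X_{xa}|^{2k}$.
The terms with $x\ne y$ give at most $2\Gamma T\Lambda^{2k}$.
Those with $x=y$ give at most $(\Gamma T+\sqrt n\Lambda^2/\Gamma)\Lambda^{2k}\lesssim\Gamma T\Lambda^{2k}$.

For the terms of $I_2$ with $x=y$, use $|X_{xx}|^{2k-1}|X_{aa}|\le|X_{xx}|^{2k}+|X_{aa}|^{2k}$. They give at most $2\Gamma T\Lambda^{2k}$.

For the other terms of $I_2$, regard $d\mapsto XdX$ as a linear map from sequences to arrays.
Its norm from $\ell^\infty$ to $\ell^\infty$ is at most $\Gamma T$, and from $\ell^2$ to $\ell^2$ at most $\|X\|\sqrt{\Gamma T}$.
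By the Riesz--Thorin theorem, its norm from $\ell^{2k}$ to $\ell^{2k}$ is at most $\Gamma T(\|X\|^2/\Gamma)^{1/2k}$.
The choice of $\pi_{xx}$ gives $\|d\|_{\ell^{2k}}\le(\Gamma/\sqrt n)^{1/2k}\Lambda$.
By H\"older's inequality, these terms are at most $\Gamma T\Lambda^{2k}(\|X\|^2/\sqrt n)^{1/2k}$.

Together with Eq.~\eqref{eq:rem}, this shows that the bracket in Eq.~\eqref{eq:phi} is at most
\be\label{eq:bracket}
C\,T\,\big[1+(\|X\|^2/\sqrt n)^{1/2k}\big]\,\Phi\,\one\{\mathcal U\le2\}.
\ee

\subsection{Integration}

When $\mathcal U\le2$, all entries of $X$ are at most $\Gamma$ in modulus. So expression~\eqref{eq:bracket} is always polynomially bounded.
On the same event, Lemma~\ref{le:apriori} gives $\|X\|\prec1$, $T\prec1$ and $T\lesssim1/(1-\theta)$.
Hence, for a constant $C_k$ and all large $N$,
\be
\varphi'(\theta)\le C_k\min\Big(\frac1{1-\theta},N^{1/C_k}\Big)\varphi(\theta)+N^{-k\kappa}.
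\ee
The integral over $[0,1]$ of the coefficient of $\varphi$ is $C_k+\ln N$.
By Eq.~\eqref{eq:sizes}, $\varphi(0)\le N^{2-k\kappa}$.
Gronwall's inequality now gives
\[
\mathbb P\big(\max_{x,y}|X_{xy}(r)|>N^\kappa\lambda\big)\le2\varphi(1)\lesssim N^{3-k\kappa}.
\]
Since $k$ can be arbitrarily large, Proposition~\ref{pr:entry} follows.

\section{Effective hopping on sparse vectors}\label{app:sparse}

Here we prove Proposition~\ref{pr:sparse}, using two published inequalities.
Let $\sigma_a,\sigma'_a$, $1\le a\le N$, be independent uniform signs, and let $k\ge1$.

Pisier's inequality~\cite{Pisier} states that a function $Y(\sigma)$ with values in any normed space satisfies
\be\label{eq:pisier}
\|Y-\E Y\|_{L^k}\le C\ln N\,\Big\|\sum_a\sigma'_a\,[Y(\sigma^a)-Y(\sigma)]\Big\|_{L^k},
\ee
where $\sigma^a$ is $\sigma$ with the sign $\sigma_a$ reversed.

The Rudelson--Vershynin inequality~\cite{RV} states that vectors $u_1,\dots,u_N\in\mathbb C^N$ satisfy
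\be\label{eq:RV}
\E\Big\|\sum_a\sigma_au_au_a^*\Big\|_S\le C\ln^2N\,\sqrt S\,\max_a\|u_a\|_\infty\,\Big\|\sum_au_au_a^*\Big\|_S^{1/2}.
\ee
By Kahane's inequality the same holds for the $L^k$ norm, with $C$ depending on $k$.

\subsection{Average}

We have $\E X-t=t\,\E[rX]$.
Let $X^{(a)}$ be $X$ with $r_a$ replaced by zero.
The identity $e_a^*X=e_a^*X^{(a)}+r_aX^{(a)}_{aa}e_a^*X$ and $\E r_a=0$ give
\[
\E X-t=\E\big[t\operatorname{diag}(r_a^2X^{(a)}_{aa})X\big].
\]
By Proposition~\ref{pr:entry} and Eq.~\eqref{eq:rank1}, $X^{(a)}_{aa}\prec\lambda$.
So $r_a^2X^{(a)}_{aa}\prec n^{-1/2}w_a^2$, with the weight $w=\sqrt\Gamma|r|$.
By Lemmas~\ref{le:weights} and~\ref{le:apriori}, the matrices $wt^*$ and $wX$ have norm $\prec1$ and column norms $\prec\sqrt\Gamma$.
Hence $\tn{\E X-t}_\Gamma\prec n^{-1/2}$.
Lemma~\ref{le:weights}, applied to this deterministic matrix, gives
\be\label{eq:mean}
\|\chi(\E X-t)\chi\|\prec\ell/\sqrt n .
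\ee

\subsection{Fluctuations}

The projection $\chi$ depends on the disorder, so Eq.~\eqref{eq:pisier} cannot be applied directly.
Take an independent copy $\ep'$ of the site energies, mark the corresponding objects by primes, and put $\hat\chi=\max(\chi,\chi')$.
Condition on the unordered pairs $\{\ep_a,\ep_a'\}$, and let $\sigma_a$ decide which member is $\ep_a$.
Then $\hat\chi$ does not depend on $\sigma$, and reversing all signs exchanges $X$ and $X'$.

Let $X^a$ be $X$ with $\ep_a$ replaced by $\ep'_a$.
Jensen's inequality in $\ep'$, followed by Eq.~\eqref{eq:pisier} for $\hat\chi X\hat\chi$, gives
\be\label{eq:sym}
\E\|\chi(X-\E X)\chi\|_S^k\le\E\|\hat\chi(X-X')\hat\chi\|_S^k\le(C\ln N)^k\,\E\Big\|\sum_a\sigma_a'\,\hat\chi(X^a-X)\hat\chi\Big\|_S^k .
\ee

By Eq.~\eqref{eq:rank1} and Proposition~\ref{pr:entry}, $X^a-X=c_aXe_ae_a^*X$ with $|c_a|\prec(q_a+q_a')^2\lesssim1/\Gamma$.
So $\hat\chi(X^a-X)\hat\chi=u_av_a^*$, where, up to a phase,
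\[
u_a=|c_a|^{1/2}\hat\chi Xe_a,\qquad v_a=|c_a|^{1/2}\hat\chi X^*e_a .
\]
Proposition~\ref{pr:entry} gives
\be\label{eq:inf}
\|u_a\|_\infty+\|v_a\|_\infty\prec\lambda/\sqrt\Gamma=\sqrt{\Gamma/n}.
\ee

Next, the bound $\|wX\tilde w\|\prec1$ of Lemma~\ref{le:apriori} remains true when either weight is evaluated at $\ep'$.
For one primed weight, condition on $\ep$ and use the first bound of Lemma~\ref{le:weights} together with Eq.~\eqref{eq:rows}.
For two primed weights, use the third bound and $\tn X_\Gamma\prec1$.
Since $\chi/\sqrt\ell$ and $q$ are weights, we conclude that
\be\label{eq:two}
\Big\|\sum_a(u_au_a^*+v_av_a^*)\Big\|\prec\|\hat\chi X(q+q')\|^2+\|\hat\chi X^*(q+q')\|^2\prec\ell .
\ee

Write $uv^*=\frac14\sum_{j=0}^3i^j(u+i^jv)(u+i^jv)^*$, and apply Eq.~\eqref{eq:RV} to the signs $\sigma'$ at fixed $\ep,\ep'$.
By Eqs.~\eqref{eq:inf} and~\eqref{eq:two}, the right side of Eq.~\eqref{eq:sym} is at most $N^{o(1)}(S\Gamma\ell/n)^{k/2}$ for every $k$.
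Together with Eq.~\eqref{eq:mean}, this proves Proposition~\ref{pr:sparse}.

\section{Verification of the examples}\label{app:ex}

\subsection{Bulk intervals}

Assume (A1). Suppose that the eigenvalue distribution of $J$ converges weakly to a law $\nu$ for which $h_\nu$ is bounded on $\mathbb C_+$.
This covers the semicircle and Gaussian laws. It also covers $K=o(N)$, where $\nu=\delta_0$ and $h_\nu=0$.

Fix a compact interval $I$, and let $C_1=1+\sup|h_\nu|+\sup|z|$, the last supremum being over $E\in I$, $0<\eta\le1$.
The map $\omega\mapsto z+h_\rho(\omega)$ sends the convex compact set $\{|\omega|\le C_1,\ \im\omega\ge\eta\}$ into a compact subset of $\mathbb C_+$ that does not depend on $z$.
On that subset $h_J\to h_\nu$ uniformly, and $\im h_J\ge0$.
So for large $N$ the map $\omega\mapsto z+h_J(z+h_\rho(\omega))$ preserves the convex set.
By Brouwer's theorem the set contains a fixed point, which is $\omega(z)$ by uniqueness.
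Thus $I$ is a bulk interval. This applies to all the flat examples (i)--(iv).

\subsection{Deterministic hopping}

Put $\tau=N^{(1-\gamma)/2}$.
In the Hadamard case $J=\tau Y$, with $Y^2=1$ and $|Y_{xy}|=N^{-1/2}$.
Then $K\asymp N\tau^2$, and (A2) follows from $|\Tr Y|\le\sqrt N$.
Flatness follows from $M=(\tau Y+\zeta)/(\tau^2-\zeta^2)$.

For the Paley graph, $N\equiv1\pmod4$ is prime, and $x,y$ are joined when $x-y$ is a nonzero square modulo $N$.
The Gauss sum gives $j_p=\frac12\tau\big(\frac pN\big)-\frac12N^{-\gamma/2}$ for $p\ne0$, where $\big(\frac pN\big)$ is the Legendre symbol.
This proves (A2) and $K\asymp N\tau^2$.
For $p\ne0$, $1/(j_p-\zeta)$ is a constant plus an $O(\tau)$ multiple of $\big(\frac pN\big)$.
A second Gauss sum gives $|M_{xy}|\lesssim\tau/\sqrt N+1/N$ for $x\ne y$. The diagonal of $M$ is constant, so the hopping is flat.

\subsection{Translation-invariant hopping}

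For random $J$ it suffices to prove Eq.~\eqref{eq:A3} at fixed $\zeta$ in the sense of $\prec$.
A net in $\zeta$ and the Borel--Cantelli lemma then give (A3) for almost every sequence $J_N$.

Let the $j_p$ be independent and identically distributed, with $\E K\ge N^c$.
The Chernoff bound gives $K\asymp\E K$. It also gives (A2) in example (ii) with $1\le\gamma<2$ and in example (iii).
The diagonal of $M$ is constant, and for $x\ne y$
\[
M_{xy}=\frac1N\sum_pe^{2\pi ip(x-y)/N}\Big(\frac1{j_p-\zeta}+\frac1\zeta\Big).
\]
The sum has mean zero. Its terms are independent and bounded, and their total variance is $\lesssim\E K$.
The Bernstein inequality gives $M_{xy}\prec\sqrt K/N$.
A constant mean of the hopping terms changes only $j_0$. This changes $K$ by at most $1$ and the entries of $M$ by $O(1/N)$.

In example (ii) with $\gamma\ge1$ we have $K\asymp N^{2-\gamma}$, so Theorem~\ref{th:up} covers $\gamma>2$.
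In example (iii) we have $K\asymp N^{2-\gamma}+N^b$.
The momentum space statements follow because the Fourier transform exchanges the roles of $V$ and $J$~\cite{NKK}.

It remains to treat example (ii) with $\gamma<1$, where (A2) fails.
Fix $0<\delta<(1-\gamma)/2$. For an integer $E$, let $P$ project on the plane waves with $|j_p-E|\le N^\delta$.
Each wave is included independently with probability $\varpi\lesssim N^\delta/\tau$, and $\E P=\varpi$.
Let $b_k$ be the $L^k$ norm of $\|P\|_S$.
Symmetrization and Eq.~\eqref{eq:RV} give $b_k\le\varpi+C\ln^2N\sqrt{Sb_k/N}$, so $\|P\|_S\prec\varpi+S/N$.

Since $\|H\|\prec\tau$, only polynomially many integers $E$ are relevant.
An eigenvector with energy within distance $1$ of $E$ has $\|(J-E)\psi\|\le1+\|V\|\prec1$, so $\|(1-P)\psi\|\prec N^{-\delta}$.
Its weight on any set of $N^{1-\kappa}$ sites is therefore $\prec\varpi+N^{-\kappa}+N^{-2\delta}$.
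Hence its information dimension is $1$.

\subsection{RP--YS mixture}

Here $J=J_1+N^{1-\gamma_0/2}uu^*$, where $u$ is the constant unit vector and $J_1$ is a Gaussian orthogonal matrix with off-diagonal variance $N^{-\tilde\gamma}$.
Since $\sqrt K=\|M(i)-i\|_{\rm HS}$, the resolvent identity gives
\[
\sqrt K\le\|J_1\|_{\rm HS}+\min(1,N^{1-\gamma_0/2})\lesssim N^{1-\gamma_{\rm eff}/2}.
\]

For $1\le\tilde\gamma<2$, the semicircle law and interlacing give (A2) and $K\asymp N^{2-\tilde\gamma}$.
Let $M_1=(J_1-\zeta)^{-1}$. Then $\|M_1-g_{J_1}\|\lesssim\|J_1\|\prec N^{(1-\tilde\gamma)/2}$.
The eigenbasis of $J_1$ is Haar distributed, so concentration of measure gives $\langle v,(M_1-g_{J_1})v'\rangle\prec N^{-\tilde\gamma/2}\asymp\sqrt K/N$ for fixed unit vectors $v,v'$.
Finally,
\[
M=M_1-\frac{M_1uu^*M_1}{N^{\gamma_0/2-1}+\langle u,M_1u\rangle}.
\]
The denominator has imaginary part $\gtrsim1$, and the entries of the numerator are $\prec1/N$.
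Thus the hopping is flat for every $\gamma_0$.

\end{document}
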